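\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\X{\mathcal{X}}
\def\G{\mathcal{G}}
\def\F{\mathcal{F}}
\def\Hc{\mathcal{H}}
\def\DD{\widetilde{\mathcal{D}}}
\def\tD{\widetilde{D}}
\def\E{\mathbb{E}}
\def\Rbb{\mathbb{R}}
\def\JS{\mathrm{JS}}
\def\Lip{\mathrm{Lip}}
\def\rmd{\mathrm{d}}

\title{An Elementary Proof of the Estimation Error Bound\\ for Scale-GAN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the estimation error bound for Scale-GAN due to Koike, Nakagawa, Waida and Kanamori. Its known proof relies on a fast-rate oracle inequality for GANs and on a spline approximation theorem for deep networks. We give a self-contained proof that uses neither. The statistical part consists of two scalar inequalities, Markov's inequality and a union bound. The approximation part uses one local interpolation operator for both networks. The number of trainable parameters has the same order as in the original proof. The argument also shows that the bias term can be replaced with a multiplicative factor.
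\end{abstract}

\section{Introduction}

A generative adversarial network (GAN) fits a generator by playing it against a discriminator \citep{goodfellow}. To stabilize this game, Diffusion-GAN \citep{wang} rescales the samples and adds noise to them. Scale-GAN, proposed by \citet{koike}, keeps only the rescaling and penalizes the variance of the discriminator. Their main theoretical result, Theorem~3, bounds the Jensen--Shannon (JS) error of the trained generator by a bias term and a variance term, both depending on the scaling function.

The proof of that theorem is a reduction to two substantial results. One is the oracle inequality of \citet{puchkin}, which rests on a localized uniform deviation bound and requires the generated density to be Lipschitz in the network weights. The other is the theorem of \citet{belomestny} on the approximation of a function and its derivatives by networks that emulate splines. Section~\ref{sec:related} discusses earlier work and the origin of our tools.

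This paper proves the bound directly, by regarding the empirical loss as a test statistic. Against a good generator, no discriminator scores well. Against a bad generator, one explicit discriminator does. Our contributions are as follows.
\begin{itemize}
\item We derive a fast-rate oracle inequality from two exponential moments of the empirical loss. The proof never compares the empirical and population losses. It needs no variance estimate, no localization, and no continuity of the density in the weights.
\item We build both networks by local Lagrange interpolation. The construction respects the faces of the cube, so the generated density has exactly the support of the data.
\item We obtain the theorem of \citet{koike} from a stronger bound with no bias term. A discriminator that violates the Lipschitz constraint is shrunk toward $1/2$, and this costs only a factor.
\end{itemize}

\section{A Brief Survey of Scale-GAN}
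\label{sec:survey}

Let $\X=[0,1]^d$, with Lebesgue measure $\mu$ and Euclidean norm $\|\cdot\|$. For $\theta>0$, let $\lfloor\theta\rfloor$ be the largest integer strictly below $\theta$. We write $\|f\|_{C^\ell}=\max_{|\gamma|\le\ell}\|\partial^\gamma f\|_\infty$ and
\[
\|f\|_{\Hc^\theta}=\max\bigg\{\|f\|_{C^{\lfloor\theta\rfloor}},\
\max_{|\gamma|=\lfloor\theta\rfloor}\sup_{x\ne y}
\frac{|\partial^\gamma f(x)-\partial^\gamma f(y)|}{\min\{1,\|x-y\|\}^{\theta-\lfloor\theta\rfloor}}\bigg\},
\]
with a maximum over coordinates for vector-valued maps. The ball of radius $H$ is $\Hc^\theta(\X,H)$. Its subset $\Hc^\theta_\Lambda(\X,H)$ consists of the maps whose Jacobian has all singular values in $[\Lambda^{-1},\Lambda]$ at every point.

\begin{assumption}
\label{ass}
Let $\alpha,\beta>2$, $H_0>0$ and $\Lambda>1$. The data density $p_0\in\Hc^\beta(\X)$ is strictly positive. It is the density of $G_0(z)$, where $z$ is uniform on $\X$ and $G_0:\X\to\X$ belongs to $\Hc^{1+\beta}_\Lambda(\X,H_0)$. The scaling function $s:[0,1]\to(0,1]$ satisfies $A:=\|1/s\|_{\Hc^\alpha}<\infty$.
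\end{assumption}

All of these conditions are assumed by \citet{koike}; the positivity of $p_0$ and the range of $s$ are conventions of their Appendix~D.

For $i=1,\ldots,n$, $n\ge2$, draw $x_i\sim p_0$, $z_i$ uniform on $\X$ and $t_i$ uniform on $[0,1]$, all independently. Given a class $\G$ of generators $\X\to\X$ and a class $\DD$ of discriminators $\X\times[0,1]\to(0,1)$, Scale-GAN solves
\begin{equation}
\label{eq:gan}
\min_{G\in\G}\max_{\tD\in\DD}\
\frac1n\sum_{i=1}^n\Big\{\log\tD(s_{t_i}x_i,t_i)+\log\big(1-\tD(s_{t_i}G(z_i),t_i)\big)\Big\}
-\lambda\widetilde{\mathbb V}[\tD].
\end{equation}
Here $\lambda\ge0$, and $\widetilde{\mathbb V}[\tD]$ is the empirical variance of $\{\tD(s_{t_j}x_i,t_j)\}_{i=1}^n$ averaged over $j$. We use only that $0\le\widetilde{\mathbb V}\le1$. Let $\mathcal Q$ be the set of densities generated by $\G$, and let $\widehat q_\lambda$ be the density of a minimizer $\widehat G$. For $L>0$, put
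\[
M=\sup_{q\in\mathcal Q}\Big\|\frac{p_0}{p_0+q}\Big\|_{\Hc^\beta},\qquad
R=\frac{L}{8\sqrt d\,A},\qquad
r_n=\Big(\frac{\log n}{n}\Big)^{\frac{2\beta}{2\beta+d}}.
\]

Theorem~3 of \citet{koike} assumes in addition that $L\|s\|_{\Hc^1}$ grows at most polynomially in $n$. It asserts that there are classes $\G$ and $\DD$ of networks with the ReQU activation $\sigma(a)=[a]_+^2=\max\{a,0\}^2$, with $L$-Lipschitz discriminators, such that with probability at least $1-\delta$,
\begin{equation}
\label{eq:target}
\JS(p_0,\widehat q_\lambda)\lesssim[M-R]_+^2+\Big(\frac{L^2}{A^2}+c\Big)r_n+\frac{\log(1/\delta)}{n}+\lambda .
\end{equation}

\section{Proposed Framework}

From now on, $c$ denotes a positive constant that depends only on $d,\beta,H_0,\Lambda$ and may change from line to line.

\subsection{Network Models}
\label{sec:models}

A ReQU layer multiplies exactly:
\[
4aa'=\sigma(a+a')+\sigma(-a-a')-\sigma(a-a')-\sigma(a'-a).
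\]
Taking $a'=1$ carries a value through a layer. Hence linear combinations, products and compositions of ReQU networks are again ReQU networks.

\paragraph{Basis.}
Let $m=\lceil\beta\rceil+1$, and let $h(a)$ be the multiple of $\int_0^a[y(1-y)]_+^m\,\rmd y$ with $h(1)=1$. This $C^m$ function equals $0$ for $a\le0$ and $1$ for $a\ge1$. It is a combination of $\sigma(a)$ and $\sigma(a-1)$ with polynomial coefficients, so it is a ReQU network. For an integer $K\ge1$, define
\[
\phi_k(x)=\prod_{j=1}^d\big\{h(Kx_j-k_j+1)-h(Kx_j-k_j)\big\},\qquad k\in\{0,\ldots,K\}^d.
\]
By telescoping, $\sum_k\phi_k=1$ on $\X$. Let $V_K$ be the span of the functions $\phi_k(x)x^\gamma$ on $\X$, where $\gamma\in\{0,\ldots,m\}^d$. Then $\dim V_K\le cK^d$. The space $V_K$ is realized by one ReQU network of bounded depth with at most $cK^d$ nonzero weights, whose output layer is trainable. We take
\[
K=\max\big\{K_0,\lceil(n/\log n)^{1/(2\beta+d)}\rceil\big\},\qquad \eta=K^{-\beta},
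\]
where $K_0=K_0(d,\beta,H_0,\Lambda)$ is a sufficiently large integer. Thus
\begin{equation}
\label{eq:balance}
\eta^2+\frac{K^d\log n}{n}\le c\,r_n.
\end{equation}

\paragraph{Generator.}
Let $H_\G=c_1H_0$, where $c_1=c_1(d,\beta)\ge2$ is the constant in Lemma~\ref{lem:interp}, and set
\[
\G=\big\{G\in (V_K)^d\cap\Hc^{1+\beta}_{2\Lambda}(\X,H_\G)\ \big|\ G\text{ maps $\X$ bijectively onto }\X\big\}.
\]

\paragraph{Discriminator.}
As in \citet{koike}, a block without trainable parameters undoes the scaling. By the Weierstrass theorem, choose a polynomial $\psi$ with $\|\psi-1/s\|_{C^1}\le\eta$ on $[0,1]$. Define
\[
\rho(a)=a-\frac{\sigma(a-1+\eta)-\sigma(a-1-\eta)}{4\eta},\qquad
\Psi(y,t)=\big(\rho(\psi(t)y_j)\big)_{j=1}^d .
\]
The function $\rho$ is a smoothed version of $\min\{a,1\}$, and it keeps the values of $\Psi$ in $\X$. With $D_*=\Lambda^{-d}/(\Lambda^{-d}+\Lambda^d)$ and $b=\frac12-D_*\in(0,\frac12)$, set
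\[
\DD=\Big\{\tD=\tfrac12(1+f\circ\Psi)\ \Big|\ f\in V_K,\ \|f\|_\infty\le b,\ \|\tD\|_\Lip\le L\text{ on }\X\times[0,1]\Big\}.
\]
Neither class depends on $p_0$, and each has at most $c(n/\log n)^{d/(2\beta+d)}$ trainable parameters.

\subsection{Theoretical Analysis}

We first give an oracle inequality for arbitrary classes, and then apply it to the models above.

\subsubsection{Oracle Inequality}

For a density $q$ on $\X$, define
\[
w_q=\frac{p_0-q}{p_0+q},\qquad \rmd\nu_q=\frac{p_0+q}{2}\,\rmd\mu,\qquad \chi(q)=\int w_q^2\,\rmd\nu_q .
\]
From $\log(1+a)\le a$ we get the familiar comparison
\begin{equation}
\label{eq:js}
\JS(p_0,q)=\frac12\int\big\{(1+w_q)\log(1+w_q)+(1-w_q)\log(1-w_q)\big\}\rmd\nu_q\le\chi(q)\le1 .
\end{equation}
Let $\F$ be the set of centered discriminators $u(x,t)=2\tD(s_tx,t)-1$, $\tD\in\DD$. In this parametrization, the optimal discriminator of the unregularized population problem is $w_q$.

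\begin{theorem}
\label{thm:oracle}
Let $\G$ and $\DD$ be any classes such that each generator has a density and $|u|\le1/2$ for all $u\in\F$. Let $0<\tau\le1/2$ and $\epsilon,B>0$. Assume the following.
\begin{itemize}
\item[(a)] For each $G\in\G$ with density $q$, there is $u_G\in\F$, $B$-Lipschitz in $x$, such that $|u_G(x,t)/\tau-w_q(x)|\le\epsilon$ for all $(x,t)$.
\item[(b)] In the uniform distance, $\F$ is a union of at most $N$ sets of diameter at most $1/n$, and $\G$ is a union of at most $N$ sets of diameter at most $1/(Bn)$.
\end{itemize}
Fix $\bar G\in\G$ with density $\bar q$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every solution of \eqref{eq:gan} satisfies
\[
\chi(\widehat q_\lambda)\le2\epsilon^2+\frac1\tau\Big\{2\chi(\bar q)+\frac{3\log(2N/\delta)+7}{n}+\lambda\Big\}.
\]
\end{theorem}

Section~\ref{sec:proof-oracle} contains the proof. Condition (a) asks the class to approximate only the multiple $\tau w_q$ of the optimal discriminator. A small $\tau$ will let us meet the constraints on the range and on the Lipschitz constant.

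\subsubsection{Estimation Error Bound}

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and let $L>0$, $\lambda\ge0$ and $\delta\in(0,1)$. For the ReQU models of Section~\ref{sec:models}, we have $1/2\le M\le c$, and with probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
\JS(p_0,\widehat q_\lambda)\le\max\Big\{\frac2b,\frac{\sqrt d\,M}{R}\Big\}
\Big(c\,r_n+\frac{3\log(1/\delta)}{n}+\lambda\Big).
\end{equation}
On the same event, \eqref{eq:target} holds with a hidden factor that depends only on $d$ and $\Lambda$.
\end{theorem}

The proof, in Section~\ref{sec:proof-main}, interpolates $G_0$ to obtain $\bar G$ and interpolates $\tau w_q$ to obtain $u_G$. No growth condition on $L\|s\|_{\Hc^1}$ is needed. For fixed $L$ and $s$ and for $\lambda=O(r_n)$, inequality \eqref{eq:main} gives the rate $r_n$ even when the bias term in \eqref{eq:target} is positive.

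\begin{remark}
The formal version of the theorem in Appendix~D of \citet{koike} also places the models in certain H\"older balls, and ours meet these requirements. We have $\G\subset\Hc^{1+\beta}_{2\Lambda}(\X,H_\G)$ with $H_\G\ge2H_0$. The discriminators take values in $[\frac{1-b}2,\frac{1+b}2]\subset(D_*,1-D_*)$. For $L\ge1$, they lie in $\Hc^1(\X\times[0,1],L)$, being $L$-Lipschitz with values in $(0,1)$. For $L<1$, we have $M-R>1/4$, so \eqref{eq:target} holds for every discriminator class by \eqref{eq:js}.
\end{remark}

\section{Conclusions}

The estimation error bound for Scale-GAN follows from two exponential moments and local interpolation. For the models used here, the scaling function and the Lipschitz constraint enter the bound only through a multiplicative factor.

\appendix

\section{Related Works}
\label{sec:related}

\subsection{Statistical Analysis of GANs}

\citet{biau} and \citet{liang} proved oracle inequalities for GANs with stochastic terms of order $n^{-1/2}$. \citet{puchkin} obtained a term of order $\log n/n$ and deduced the rate $r_n$ for the vanilla GAN. Their work and its extension by \citet{koike} are the closest to ours. The oracle inequality of \citet{puchkin} has leading constant one. Theorem~\ref{thm:oracle} does not, and \eqref{eq:target} does not require it. \citet{kunkel} compared the Lipschitz-constrained vanilla GAN loss with the Wasserstein distance, and showed that a fixed Lipschitz constraint is compatible with consistency in that distance.

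Estimation by tests on a finite net goes back to \citet{lecam} and \citet{birge}; see \citet{baraud} for a min-max formulation. Markov's inequality with exponent $1/2$ is standard for likelihood ratios \citep{wong}. Section~\ref{sec:proof-oracle} adapts these ideas to the two-sample logistic loss. The quantity $2\chi(q)$ is the triangular discrimination, whose comparison with the JS divergence can be found in \citet{topsoe}.

\subsection{Approximation by Neural Networks}

Gluing local polynomials with a partition of unity is classical. It was used for networks by \citet{yarotsky} and \citet{guhring}. The exact representation of polynomials by ReQU networks appears in \citet{li}. Lemma~\ref{lem:interp} is an estimate of this standard type. It replaces the theorem of \citet{belomestny}, which also keeps all weights in $[-1,1]$; we do not need this, because we cover a linear space directly. Lemma~\ref{lem:gen} perturbs the identity of the cube by a small vector field tangent to the boundary. Such diffeomorphisms were studied by \citet{celledoni}.

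\section{Supplementary of Proposed Framework}

\subsection{Proof of Theorem~\ref{thm:oracle}}
\label{sec:proof-oracle}

Up to the additive constant $\log4$, the unregularized objective in \eqref{eq:gan} is
\[
S(G,u)=\frac1n\sum_{i=1}^n\big\{\log(1+u(x_i,t_i))+\log(1-u(G(z_i),t_i))\big\}.
\]

\subsubsection*{Two Exponential Moments}

\begin{lemma}
\label{lem:moments}
For $G\in\G$ with density $q$ and any $u\in\F$,
\[
\E\,e^{nS(G,u)/2}\le e^{n\chi(q)},\qquad
\E\,e^{-nS(G,u_G)}\le e^{-n\tau(\chi(q)-2\epsilon^2)} .
\]
\end{lemma}

\begin{proof}
Write $w=w_q$, so that $p_0\,\rmd\mu=(1+w)\rmd\nu_q$ and $q\,\rmd\mu=(1-w)\rmd\nu_q$. Condition on $t_1,\ldots,t_n$. For $\kappa\in\Rbb$, the conditional expectation of $e^{\kappa nS(G,u)}$ is a product of $n$ factors. Abbreviate $u(\cdot,t_i)$ to $u$. By $a\le e^{a-1}$, the $i$th factor satisfies
\begin{equation}
\label{eq:factor}
\E_{p_0}[(1+u)^\kappa]\;\E_q[(1-u)^\kappa]
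\le\exp\int\big\{(1+w)(1+u)^\kappa+(1-w)(1-u)^\kappa-2\big\}\rmd\nu_q .
\end{equation}

For $\kappa=1/2$, the Cauchy--Schwarz inequality bounds the integrand by $2\sqrt{1+w^2}-2\le w^2$. This proves the first claim.

For $\kappa=-1$, the integrand equals $2u(u-w)/(1-u^2)$. Take $u=u_G=\tau v$, where $|v-w|\le\epsilon$. Since $2\tau\le1$,
\[
2u(u-w)\le\tau(v^2-2vw)=\tau\{(v-w)^2-w^2\}\le\tau(\epsilon^2-w^2).
\]
As $1/2\le1-u^2\le1$, the integrand is at most $\tau(2\epsilon^2-w^2)$. This proves the second claim.
\end{proof}

\subsubsection*{Union Bound}

In each nonempty piece of $\F$ given by (b), choose any element $u'$. In each nonempty piece of $\G$, choose an element $G'$ whose density $q'$ maximizes $\chi$ over the piece to within $1/n$. These choices are deterministic.

Put $\xi=\log(2N/\delta)/n$. By Lemma~\ref{lem:moments} and Markov's inequality, each of the at most $2N$ inequalities
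\[
S(\bar G,u')\le2\chi(\bar q)+2\xi,\qquad
S(G',u_{G'})\ge\tau\{\chi(q')-2\epsilon^2\}-\xi
\]
fails with probability at most $e^{-n\xi}=\delta/(2N)$. Suppose that all of them hold, and let $G'$ represent a piece containing $\widehat G$. The functions $\log(1\pm a)$ are $2$-Lipschitz on $|a|\le1/2$, so
\begin{align*}
\tau\{\chi(\widehat q_\lambda)-1/n-2\epsilon^2\}-\xi
&\le S(G',u_{G'})&&\text{(choice of $G'$)}\\
&\le S(\widehat G,u_{G'})+2/n&&\text{($u_{G'}$ is $B$-Lipschitz)}\\
&\le\sup_{u\in\F}S(\bar G,u)+\lambda+2/n&&\text{($\widehat G$ is optimal, $0\le\widetilde{\mathbb V}\le1$)}\\
&\le2\chi(\bar q)+2\xi+\lambda+6/n&&\text{(replace $u$ with $u'$).}
\end{align*}
Rearranging proves Theorem~\ref{thm:oracle}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

A \emph{facet} of $\X$ is a set $\{x\in\X\mid x_j=0\}$ or $\{x\in\X\mid x_j=1\}$.

\subsubsection*{Local Interpolation}

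On $\X$, the function $\phi_k$ is supported in the box $\X_k=\{x\in\X\mid\|x-k/K\|_\infty\le1/K\}$, whose sides have length $1/K$ or $2/K$. Let $P_kf$ be the polynomial of degree at most $m$ in each variable that interpolates $f$ on the uniform grid of $(m+1)^d$ points of $\X_k$, corners included. Define
\[
If=\sum_k\phi_k\,P_kf\in V_K.
\]

\begin{lemma}
\label{lem:interp}
If $f$ is constant on a facet, then $If=f$ on that facet. Moreover, there is $c_1=c_1(d,\beta)\ge2$ such that for $\theta\in\{\beta,\beta+1\}$ and $j\in\{0,1\}$,
\[
\|If-f\|_{C^j}\le c_1K^{j-\theta}\|f\|_{\Hc^\theta},\qquad
\|If\|_{\Hc^\theta}\le c_1\|f\|_{\Hc^\theta}.
\]
\end{lemma}

\begin{proof}
If $\X_k$ meets the facet, it does so in a whole side. On that side $P_kf$ interpolates a constant, and so equals it. This gives the first claim.

In the rest of the proof, $C$ depends only on $d$ and $\beta$. Each $P_k$ is a rescaling of one fixed interpolation operator, each $\phi_k$ is a rescaling of one fixed $C^m$ function, and a point lies in at most $3^d$ boxes. The Leibniz rule therefore gives
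\[
|\partial^\gamma Ig(x)|\le CK^{|\gamma|}\sup\{|g(y)|\mid y\in\X,\ \|y-x\|_\infty\le2/K\},\qquad|\gamma|\le m.
\]
Let $\|f\|_{\Hc^\theta}=1$ and $\ell=\lfloor\theta\rfloor\le m-1$. Take $g=f-T$, where $T$ is the Taylor polynomial of $f$ at $x$ of degree $\ell$. The supremum is at most $CK^{-\theta}$, and $IT=T$. Hence, for every $x\in\X$,
\[
|\partial^\gamma(If-f)(x)|\le CK^{|\gamma|-\theta}\quad(|\gamma|\le\ell),\qquad
|\partial^\gamma If(x)|\le CK^{\ell+1-\theta}\quad(|\gamma|=\ell+1).
\]
Only the H\"older quotient remains. Let $|\gamma|=\ell$ and $a=\min\{1,\|x-y\|\}$. If $a<1/K$, the second estimate bounds $|\partial^\gamma If(x)-\partial^\gamma If(y)|$ by $CK^{\ell+1-\theta}a$. If $a\ge1/K$, the first bounds it by $a^{\theta-\ell}+CK^{\ell-\theta}$. In both cases it is at most $Ca^{\theta-\ell}$.
\end{proof}

\subsubsection*{Generators}

\begin{lemma}
\label{lem:cube}
The map $G_0$ is a bijection of $\X$, and it permutes the facets.
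\end{lemma}

Invertibility is part of the model in \citet{puchkin}. Since Assumption~\ref{ass} does not list it, we derive it in Section~\ref{sec:proof-cube}.

Let $G\in\Hc^{1+\beta}_{2\Lambda}(\X,H_\G)$ be any bijection of $\X$, for example $G_0$ or a member of $\G$. Its inverse is continuous by compactness, and thus has Jacobian $(\nabla G)^{-1}\circ G^{-1}$. As $\X$ is convex, $G^{-1}$ is $2\Lambda$-Lipschitz; likewise $G_0^{-1}$ is $\Lambda$-Lipschitz. The generated density is
\begin{equation}
\label{eq:density}
q=|\det\nabla G|^{-1}\circ G^{-1}\ge(2\Lambda)^{-d}.
\end{equation}
By induction and the chain rule, each derivative of $q$ of order $j\le\lfloor\beta\rfloor$ has the form $F\circ G^{-1}$. Here $F$ is, up to sign, a fixed polynomial in $1/\det\nabla G$ and the derivatives of $G$ of order at most $j+1$. Therefore $\|q\|_{\Hc^\beta}\le c$, and in particular $\|p_0\|_{\Hc^\beta}\le c$. The quotient rule now gives $M\le c$, with $c$ independent of $K$.

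\begin{lemma}
\label{lem:gen}
For $K\ge K_0$, the coordinatewise interpolant $\bar G=IG_0$ belongs to $\G$, and its density satisfies $\chi(\bar q)\le c\eta^2$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:interp} gives $\|\bar G\|_{\Hc^{1+\beta}}\le H_\G$ and $\|\bar G-G_0\|_{C^1}\le c\eta$. For large $K_0$, the operator norm of $\nabla\bar G-\nabla G_0$ is at most $1/(2\Lambda)$. Then $\bar G\in\Hc^{1+\beta}_{2\Lambda}(\X,H_\G)$, and $e=(\bar G-G_0)\circ G_0^{-1}$ is $\frac12$-Lipschitz. By Lemmas~\ref{lem:interp} and~\ref{lem:cube},
\begin{equation}
\label{eq:tangent}
e_j(x)=0\quad\text{whenever }x_j\in\{0,1\}.
\end{equation}
Thus $|e_j(x)|\le\frac12\min\{x_j,1-x_j\}$, and $\bar G\circ G_0^{-1}=\mathrm{id}+e$ maps $\X$ into $\X$. It is injective because $e$ is a contraction.

For surjectivity, fix $y\in\X$ and let $\Pi$ clip each coordinate to $[0,1]$. The contraction $x\mapsto\Pi(y-e(x))$ has a fixed point $x\in\X$. If the $j$th coordinate were clipped, then $x_j\in\{0,1\}$, and \eqref{eq:tangent} would give $y_j-e_j(x)=y_j\in[0,1]$, a contradiction. So $x+e(x)=y$, and $\bar G\in\G$.

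Finally, by \eqref{eq:density}, for every $z\in\X$,
\[
|(\bar q-p_0)(\bar G(z))|\le\Big|\frac1{|\det\nabla\bar G(z)|}-\frac1{|\det\nabla G_0(z)|}\Big|+|p_0(G_0(z))-p_0(\bar G(z))|\le c\eta .
\]
Since $p_0\ge\Lambda^{-d}$, we get $\chi(\bar q)\le\Lambda^d\|\bar q-p_0\|_\infty^2\le c\eta^2$.
\end{proof}

In particular $\G$ is nonempty. For each $q\in\mathcal Q$ we have $p_0\ge q$ somewhere, so $M\ge1/2$.

\subsubsection*{Discriminators}

We have $\rho(a)=a$ for $a\le1-\eta$, $\rho(a)=1$ for $a\ge1+\eta$, and $0\le\rho'\le1$. Also, since $A\ge1$ and $\eta\le1$, we have $0\le\psi\le2A$, $|\psi'|\le2A$ and $|s_t\psi(t)-1|\le\eta$. Hence $\Psi$ maps $\X\times[0,1]$ into $\X$, the map $x\mapsto\Psi(s_tx,t)$ is $2$-Lipschitz, and
\begin{equation}
\label{eq:psi}
\|\Psi\|_\Lip\le2A\sqrt{1+d}\le3\sqrt d\,A,\qquad\|\Psi(s_tx,t)-x\|_\infty\le2\eta .
\end{equation}

We verify condition (a) of Theorem~\ref{thm:oracle} with
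\[
\tau=\min\Big\{\frac b2,\frac{R}{\sqrt d\,M}\Big\}.
\]
Let $G\in\G$ have density $q$. As $w_q=2p_0/(p_0+q)-1$ and $|w_q|\le1$, we have $\|w_q\|_{\Hc^\beta}\le2M\le c$. By Lemma~\ref{lem:interp}, $\|Iw_q-w_q\|_\infty\le c\eta$, and $\|Iw_q-w_q\|_{C^1}\le1$ for large $K_0$. So $f=\tau Iw_q$ satisfies $\|f\|_\infty\le2\tau\le b$ and $\|f\|_\Lip\le4\sqrt d\,\tau M$. By \eqref{eq:psi}, the function $\tD=\frac12(1+f\circ\Psi)$ obeys
\[
\|\tD\|_\Lip\le6d\,\tau MA\le6\sqrt d\,RA\le L ,
\]
and therefore belongs to $\DD$. Its centered version $u_G(x,t)=\tau(Iw_q)(\Psi(s_tx,t))$ is $c$-Lipschitz in $x$, and
\[
|u_G(x,t)/\tau-w_q(x)|\le\|Iw_q-w_q\|_\infty+\|w_q\|_\Lip\|\Psi(s_tx,t)-x\|\le c\eta .
\]
Thus (a) holds with $\epsilon=c\eta$ and $B=c$. Moreover $|u|\le b<1/2$ for all $u\in\F$.

\subsubsection*{Estimation Error Bound}

By comparison of volumes, a ball of radius $a$ in a $k$-dimensional normed space is a union of at most $(1+4a/\zeta)^k$ sets of diameter at most $\zeta$. In the uniform norm, $\G$ lies in a ball of radius $\sqrt d$ in $(V_K)^d$, and $\F$ is a $1$-Lipschitz image of a subset of the unit ball of $V_K$. So (b) holds with $\log N\le cK^d\log n$. Theorem~\ref{thm:oracle}, Lemma~\ref{lem:gen} and \eqref{eq:js} give, with probability at least $1-\delta$,
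\[
\JS(p_0,\widehat q_\lambda)\le\frac1\tau\Big\{c\eta^2+\frac{cK^d\log n}{n}+\frac{3\log(1/\delta)}n+\lambda\Big\}.
\]
By \eqref{eq:balance}, this is \eqref{eq:main}.

It remains to deduce \eqref{eq:target}. If $R\ge M/2$, the prefactor in \eqref{eq:main} is at most $\max\{2/b,2\sqrt d\}$, and \eqref{eq:target} follows. If $R<M/2$, then $M-R>M/2\ge1/4$, and \eqref{eq:js} gives $\JS(p_0,\widehat q_\lambda)\le1\le16[M-R]_+^2$.\qed

\subsection{Proof of Lemma~\ref{lem:cube}}
\label{sec:proof-cube}

Write $G=G_0$ and $J=|\det\nabla G|$. The cube is partitioned into relatively open faces of dimensions $0,\ldots,d$. The tangent cone
\[
T_z=\{v\in\Rbb^d\mid v_j\ge0\text{ if }z_j=0,\ v_j\le0\text{ if }z_j=1\}
\]
depends only on the open face containing $z$. The largest linear subspace in $T_z$ has the dimension of that face. Since $G(\X)\subset\X$, we have $C_z:=\nabla G(z)T_z\subset T_{G(z)}$.

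\paragraph{Facets.}
Suppose that $G$ is bijective. The same inclusion for $G^{-1}$ gives $C_z=T_{G(z)}$. So $G$ restricts to a homeomorphism of the union of the open facets onto itself. It permutes the connected components of this union, which are the open facets, and hence it permutes their closures.

\paragraph{Bijectivity.}
This step is unnecessary if generators are invertible by definition. The map $G$ is locally injective, so its fibers are finite. Let $|C|$ be the volume of the part of a cone $C$ inside the unit ball. Compute the $p_0$-mass of a ball of radius $a$ about $x\in\X$, both directly and as the volume of its preimage. Dividing by $a^d$ and letting $a\to0$ gives
\begin{equation}
\label{eq:mass}
p_0(x)\,|T_x|=\sum_{z:\,G(z)=x}\frac{|C_z|}{J(z)} .
\end{equation}
As $p_0>0$, the map $G$ is onto. A preimage of a vertex is a vertex, because its cone contains no line. So $G$ permutes the vertices.

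Let $W$ be the set of points that are alone in their fiber. It contains the vertices, and it is open in $\X$ by local injectivity and compactness. We claim that
\begin{equation}
\label{eq:W}
z\in W\iff p_0(G(z))J(z)=1\ \text{ and }\ C_z=T_{G(z)} .
\end{equation}
The implication from right to left holds because every term in \eqref{eq:mass} is positive. Conversely, \eqref{eq:mass} gives the first equality on $W\cap(0,1)^d$, where both cones are $\Rbb^d$, and continuity extends it to $W$. Then \eqref{eq:mass} gives $|C_z|=|T_{G(z)}|$, so these nested closed convex cones coincide.

Let $F$ be an open face, and suppose that $z_i\in W\cap F$ converge to $z\in F$. Along a subsequence, the points $G(z_i)$ lie in one open face $F'$, with tangent cone $T'$. Passing to the limit in \eqref{eq:W} gives $p_0(G(z))J(z)=1$ and $C_z=T'$. Since $G(z)$ lies in the closure of $F'$, we have $T_{G(z)}\subset T'=C_z\subset T_{G(z)}$, and so $z\in W$. Thus $W\cap F$ is open and closed in the connected set $F$. It is nonempty because $W$ is a neighborhood of the vertices. Hence $W$ contains every face, and $G$ is injective.\qed

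\begin{thebibliography}{99}

\bibitem[Baraud et~al.(2017)]{baraud}
Baraud, Y., Birg\'e, L., and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae}, 207:425--517.

\bibitem[Belomestny et~al.(2023)]{belomestny}
Belomestny, D., Naumov, A., Puchkin, N., and Samsonov, S. (2023). Simultaneous approximation of a smooth function and its derivatives by deep neural networks with piecewise-polynomial activations. \emph{Neural Networks}, 161:242--253.

\bibitem[Biau et~al.(2020)]{biau}
Biau, G., Cadre, B., Sangnier, M., and Tanielian, U. (2020). Some theoretical properties of GANs. \emph{Annals of Statistics}, 48(3):1539--1566.

\bibitem[Birg\'e(1983)]{birge}
Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 65:181--237.

\bibitem[Celledoni et~al.(2022)]{celledoni}
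Celledoni, E., Gl\"ockner, H., Riseth, J., and Schmeding, A. (2022). Deep neural networks on diffeomorphism groups for optimal shape reparameterization. arXiv:2207.11141.

\bibitem[Goodfellow et~al.(2014)]{goodfellow}
Goodfellow, I., Pouget-Abadie, J., Mirza, M., Xu, B., Warde-Farley, D., Ozair, S., Courville, A., and Bengio, Y. (2014). Generative adversarial nets. \emph{Advances in Neural Information Processing Systems}, 27.

\bibitem[G\"uhring and Raslan(2021)]{guhring}
G\"uhring, I. and Raslan, M. (2021). Approximation rates for neural networks with encodable weights in smoothness spaces. \emph{Neural Networks}, 134:107--130.

\bibitem[Koike et~al.(2024)]{koike}
Koike, Y., Nakagawa, T., Waida, H., and Kanamori, T. (2024). Scaling-based data augmentation for generative models and its theoretical extension. arXiv:2410.20780.

\bibitem[Kunkel and Trabs(2024)]{kunkel}
Kunkel, L. and Trabs, M. (2024). A Wasserstein perspective of Vanilla GANs. arXiv:2403.15312.

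\bibitem[Le~Cam(1973)]{lecam}
Le~Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Annals of Statistics}, 1(1):38--53.

\bibitem[Li et~al.(2020)]{li}
Li, B., Tang, S., and Yu, H. (2020). Better approximations of high dimensional smooth functions by deep neural networks with rectified power units. \emph{Communications in Computational Physics}, 27(2):379--411.

\bibitem[Liang(2021)]{liang}
Liang, T. (2021). How well generative adversarial networks learn distributions. \emph{Journal of Machine Learning Research}, 22(228):1--41.

\bibitem[Puchkin et~al.(2024)]{puchkin}
Puchkin, N., Samsonov, S., Belomestny, D., Moulines, E., and Naumov, A. (2024). Rates of convergence for density estimation with generative adversarial networks. \emph{Journal of Machine Learning Research}, 25(29):1--47.

\bibitem[Tops{\o}e(2000)]{topsoe}
Tops{\o}e, F. (2000). Some inequalities for information divergence and related measures of discrimination. \emph{IEEE Transactions on Information Theory}, 46(4):1602--1609.

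\bibitem[Wang et~al.(2023)]{wang}
Wang, Z., Zheng, H., He, P., Chen, W., and Zhou, M. (2023). Diffusion-GAN: Training GANs with diffusion. \emph{International Conference on Learning Representations}.

\bibitem[Wong and Shen(1995)]{wong}
Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23(2):339--362.

\bibitem[Yarotsky(2017)]{yarotsky}
Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114.

\end{thebibliography}

\end{document}
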